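# Minimax risk of functional regression in continuous time and the gain from overlapping windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary functional regressor and a real response are observed on $[0,T]$. The regressor has summable $\rho$-mixing coefficients. Given its path, the errors are centered, with bounded variance and a finite correlation range. For the unit ball of any separable reproducing kernel Hilbert space with bounded kernel, and under a mild condition on the paths, we determine the minimax integrated risk up to constant factors. This gives a necessary and sufficient condition for the parametric rate. We also find the minimax rate of polynomial regression, of any fixed degree, on the sliding windows of a Gaussian process with a moderately varying spectral density. For a power law spectrum, overlapping the windows removes exactly one dimension from the rate. For Brownian windows and Hilbert–Schmidt polynomials of degree $m$, the rate is $T^{-2m/(3m-1)}$, whereas disjoint windows give $T^{-2/3}$ up to a logarithmic factor.

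**Keywords:** continuous time process; functional regression; minimax risk; sliding windows; Wiener chaos

**Classification:** 62G08, 62C20, 62M10, 62R10

## 1. Introduction

Regression on a curve is usually studied from a sample of separate curves, see [11]. For Hölder regression operators and infinite dimensional regressors, the best rates are typically logarithmic, see [20] and [21]. Polynomial rates are available in the linear model [3] and, more generally, over balls of reproducing kernel Hilbert spaces [4], a setting which contains the polynomial models of [23]. Another line of work concerns vector processes observed in continuous time. There, irregular paths can speed up kernel estimators as far as the parametric rate, see [5] and [1].

Maillot and Chesneau [18] brought these two settings together; see also [6]. They proved upper bounds, including a parametric one, which they illustrate with the image of a finite dimensional process. In their Section 4.2 they observe that the recent past of a scalar process is a functional regressor available at every instant, although it is customarily used only at discrete times. For this regressor their bound has the same order as with disjoint windows. Yet overlapping windows are used in forecasting [9], and empirical gains have been reported [24]. This raises the question of how much continuous observation is worth.

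We answer it for the integrated quadratic risk over Hilbert balls, with exogenous errors of finite correlation range. Our first result is a formula for the minimax risk, valid for all bounded kernels and all sufficiently mixing regressors with regular paths. It involves the smallest ellipsoid containing the image of a piece of trajectory, and it needs no small ball or eigenvalue condition.

Our second result treats polynomial regression on Gaussian sliding windows. With disjoint windows, the complexity of the model is the number of significant frequency vectors. With overlapping windows, only vectors having the same sum are counted together. The gain is one dimension for a power law spectrum and can be larger for a lacunary one. It can disappear for a non-Gaussian process with the same covariance.

Section 2 sets out the model. Section 3 states the results and compares them with earlier work. Examples are given in Section 4, proofs in Section 5 and a summary in Section 6.

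## 2. Statistical framework and assumptions

### 2.1 Statistical framework

Let $(X_t)_{t\in\mathbb R}$ be a measurable, strictly stationary process in a separable semi-metric space, with marginal law $\mu$. Let $\mathcal H$ be a separable reproducing kernel Hilbert space of real measurable functions, with kernel $k$ and unit ball $\mathcal F$. We write $k_x=k(x,\cdot)$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. For an integer $T\ge2$, we observe $X_t$ and
$$Y_t=r(X_t)+\varepsilon_t,\qquad 0\le t\le T.$$
The errors are called admissible if $(X,\varepsilon)$ is measurable and stationary and
$$E(\varepsilon_t|X)=0,\qquad E(\varepsilon_t^2|X)\le1,\qquad E(\varepsilon_s\varepsilon_t|X)=0\ \text{ for }|s-t|\ge1. \tag{1}$$
For a given law of $X$, the minimax risk is
$$R_T=\inf_{\hat r}\ \sup_{r\in\mathcal F}\ \sup_{\varepsilon\text{ admissible}}E\|\hat r-r\|_\mu^2 .$$
We write $R_T^\circ$ for the same quantity when only $(X_i,Y_i)$, $i=0,\dots,T-1$, are observed.

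For $F=(f_1,\dots,f_N)\in\mathcal H^N$, let $|F|_\mu$ and $|F|_{\mathcal H}$ be the traces of the square roots of its Gram matrices in $L^2(\mu)$ and in $\mathcal H$. They are the nuclear norms of the map $\theta\mapsto\theta\cdot F$ from $\mathbb R^N$ into these spaces. For a bounded map $\Phi$ from a set $I$ into $\mathbb R^N$, put
$$\gamma(\Phi)^2=\min\{\operatorname{tr}S:\ \Phi(t)\Phi(t)^\top\preceq S\text{ for all }t\in I\}.$$
This is the least sum of squared semi-axes of a centered ellipsoid containing $\Phi(I)$. We write $\gamma(F)$ for its value at the random curve $(F(X_t))_{0\le t<1}$, and define
$$M_T=\sup_{N\ge1}\ \sup_{F\in\mathcal H^N}\ \frac{|F|_\mu^2}{T\,E\gamma(F)^2+|F|_{\mathcal H}^2},\qquad\text{with }0/0=0. \tag{2}$$

### 2.2 Assumptions

Let $\rho(u)$ and $\beta(u)$ be the maximal correlation and the absolute regularity coefficient between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge u)$. Put $\langle x\rangle=1+|x|$ and $\hat h(\omega)=\int h(u)e^{\mathrm i\omega\cdot u}du$.

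**(D)** $\kappa:=3+2\sum_{i\ge1}\rho(i)<\infty$.

**(K.1)** $Ek(X_0,X_0)<\infty$, and $t\mapsto k_{X_t}\in\mathcal H$ is right continuous with left limits.

**(K.2)** $k(x,x)\le1$ for all $x$.

For sliding windows, (K.1) and (K.2) are replaced by the following.

**(G)** (a) $X_t=(Z_{t+u})_{-1\le u\le0}\in L^2[-1,0]$, where $Z$ is centered, stationary and Gaussian, with $EZ_0Z_t=\int e^{\mathrm i\omega t}p(\omega)d\omega$. The density $p$ is even and, for some $C_0$,
$$0<p(\omega)\le C_0\langle\omega-\nu\rangle^{C_0}p(\nu)\qquad\text{for all }\omega,\nu.$$

(b) For some integer $m\ge1$ and some $\eta\ge0$, the space $\mathcal H$ consists of the functionals
$$r(x)=h_0+\sum_{n=1}^m\int h_n(u)\,x(u_1)\cdots x(u_n)\,du,$$
where $h_n$ is real, symmetric and supported in $[-1,0]^n$, and
$$\|r\|_{\mathcal H}^2=h_0^2+\sum_{n=1}^m\int|\hat h_n(\omega)|^2\langle\omega\rangle^{2\eta}d\omega<\infty .$$

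Condition (1) plays the role of (D.3) (b) in [18]. It is stronger, since the range is finite and we condition on the whole path. It allows any heteroscedasticity within the variance bound and prescribes no modulus of continuity for the errors.

Condition (G) (a) allows spectra that are far from monotone. When $\eta=0$, the space in (G) (b) is that of the kernel $(1+\langle x,x'\rangle)^m$, with an equivalent norm.

## 3. Results

We begin with the general formula.

**Theorem 3.1.** *Under* (D), (K.1) *and* (K.2),
$$\pi^{-2}M_T\le R_T\le2(\kappa+3)M_T .$$
*The lower bound requires only* (K.1).

To read (2), note that a constant curve of norm one has $\gamma^2=1$, while a curve whose values are $n$ orthonormal vectors has $\gamma^2=n$. In the second case one unit of time is worth $n$ observations, whatever the correlation of the errors within that unit.

The closest results that we know are the following. Donoho [8] expresses the minimax risk for a linear functional through a modulus of continuity, and (2) is a matrix analogue of such a modulus. Juditsky and Nemirovski [16] prove near optimality of linear estimators for a fixed finite dimensional design and an uncertain noise covariance. Pathak, Wainwright and Xiao [22] find the minimax risk over ellipsoids for random designs, given an upper bound on the noise covariance matrix. In (1), only the diagonal and the range of the covariance are constrained, and the least favorable covariance is built from the trajectory. The norm $\gamma$ is a known factorization norm, used for instance in differential privacy [10].

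**Corollary 3.1.** *Under* (D), (K.1) *and* (K.2), *we have $R_T=O(1/T)$ if and only if*
$$d^*:=\sup_{N,F}\ \frac{|F|_\mu^2}{E\gamma(F)^2}<\infty .$$

The estimator behind Theorem 3.1 depends on the law of $X$. We now define one that uses only $k$ and an integer $q\in[1,T]$. For a finite family $l=(l_t)$ in a Hilbert space, put
$$\gamma^*(l)=\sup\Big\{\Big\|\sum_tl_t\otimes b_t\Big\|_{HS}:\ b_t\in\ell^2,\ \|b_t\|\le1\Big\}.$$
Let $n=\lfloor T/q\rfloor$ and $\lambda=30\ln(T)/n$, and give $\mathcal H$ the norm
$$\|f\|_*^2=\frac1n\sum_{i=0}^{n-1}f(X_{iq})^2+\lambda\|f\|_{\mathcal H}^2 .$$
For weights $w_t\in\mathcal H$ carried by finitely many dyadic times in $[0,T)$, set
$$\mathcal C(w)=\sup_{f\in\mathcal F}\Big\|f-\sum_tf(X_t)w_t\Big\|_*^2+3\sum_{i=0}^{T-1}\gamma^*\big((w_t)_{i\le t<i+1}\big)^2,$$
where $\gamma^*$ is computed with $\|\cdot\|_*$. In a fixed countable dense list of weights, let $\hat w$ be the first with $\mathcal C(\hat w)\le\inf\mathcal C+1/T$. Let $\hat r_T$ be the function $\sum_tY_t\hat w_t$, truncated to $[-1,1]$.

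**Theorem 3.2.** *Assume* (D), (K.1), (K.2) *and $\beta(q)\le T^{-2}$. There is an absolute constant $C$ such that, for all $r\in\mathcal F$ and all admissible errors,*
$$E\|\hat r_T-r\|_\mu^2\le C\Big(\kappa M_T+\frac{q\ln T}{T}\Big).$$

*Remark 3.1.* The weights do not depend on the responses. The same weights therefore estimate every generalized regression function $E(\Psi(y,Y_0)|X_0=\cdot)$ of [18], including the conditional distribution function. The bound holds at each $y$ for which this function belongs to $\mathcal F$ and its errors are admissible.

We turn to sliding windows. For $\omega\in\mathbb R^n$, put $\Sigma\omega=\omega_1+\dots+\omega_n$ and $\varpi(\omega)=p(\omega_1)\cdots p(\omega_n)\langle\omega\rangle^{-2\eta}$. Define
$$D^\circ(\lambda)=1+\sum_{n=1}^m\#\{j\in\mathbb Z^n:\varpi(j)\ge\lambda\},$$
$$D(\lambda)=1+\sum_{n=1}^m\max_{\nu\in\mathbb Z}\#\{j\in\mathbb Z^n:\varpi(j)\ge\lambda,\ \Sigma j=\nu\}.$$

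**Theorem 3.3.** *Under* (D) *and* (G), *with constants depending only on $p,m,\eta$ and $\kappa$,*
$$R_T\asymp\inf_{\lambda>0}\Big(\lambda+\frac{D(\lambda)}T\Big),\qquad R_T^\circ\asymp\inf_{\lambda>0}\Big(\lambda+\frac{D^\circ(\lambda)}T\Big).$$
*Both statements remain true if the errors are required to be independent of $X$.*

**Corollary 3.2.** *Assume* (D), (G) *and $p(\omega)\asymp\langle\omega\rangle^{-2s}$ with $s>1/2$. Put $a=\eta+ms$. Then*
$$R_T\asymp T^{-2a/(2a+m-1)} .$$
*Moreover $R_T^\circ\asymp T^{-2a/(2a+m)}$ if $\eta>0$, and $R_T^\circ\asymp((\ln T)^{m-1}/T)^{2a/(2a+m)}$ if $\eta=0$.*

**Corollary 3.3.** *Let $X_t=(W_{t+u}-W_{t-1})_{-1\le u\le0}$, where $W$ is a two-sided Brownian motion, and let $\mathcal H$ be as in* (G) (b) *with $\eta=0$. Then*
$$R_T\asymp T^{-2m/(3m-1)},\qquad R_T^\circ\asymp\big((\ln T)^{m-1}/T\big)^{2/3}.$$

For $m=1$, the rate $1/T$ is the continuous counterpart of known bounds for impulse responses, where the risk is the number of lags divided by the sample size, see [7]. The main content lies in the nonlinear case $m\ge2$. It is classical that a polynomial system responds at sums of its input frequencies, and that its kernels can be estimated by cross-correlation, see [17] and [2]. Our upper bound starts from that estimator. We know of no earlier minimax rate for this problem. General least squares bounds for dependent data, such as [25], ask for more blocks than parameters, while here the number of significant parameters may far exceed $T$.

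For power law spectra and errors independent of the regressor, ridge regression attains the rate in probability, and it uses $p$ only through the exponent $s$.

**Theorem 3.4.** *In the setting of Corollary* 3.2, *let $\lambda=T^{-2a/(2a+m-1)}$, and let $\tilde r_T$ minimize*
$$\frac1T\int_0^T(Y_t-f(X_t))^2dt+\lambda\|f\|_{\mathcal H}^2$$
*over $f\in\mathcal H$. Then $\|\tilde r_T-r\|_\mu^2=O_P(\lambda)$, uniformly over $r\in\mathcal F$ and over admissible errors independent of $X$.*

## 4. Examples

### 4.1 Local times

Assume (D), (K.1) and (K.2). Suppose that the occupation measure of $(X_t)_{0\le t<1}$ has a jointly measurable density $\ell$ with respect to $\mu$, and that $E\ell(x)^2\le A$. This is the mechanism behind the parametric rates of [5].

We have $E\ell=1$ almost everywhere, so Hölder's inequality gives $E\sqrt\ell\ge A^{-1/2}$. If $F(X_t)=S^{1/2}b_t$ with $|b_t|\le1$, the map $\theta\mapsto(\theta\cdot F(X_t))_t\in L^2[0,1]$ is the product of $S^{1/2}$ and an operator of Hilbert–Schmidt norm at most one. Hence $|\sqrt\ell F|_\mu\le\gamma(F)$. By convexity,
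$$E\gamma(F)\ge|(E\sqrt\ell)F|_\mu\ge A^{-1/2}|F|_\mu .$$
Thus $d^*\le A$, whatever the kernel.

### 4.2 Ornstein–Uhlenbeck and Brownian windows

The Ornstein–Uhlenbeck process satisfies the assumptions of Corollary 3.2 with $s=1$. The Brownian windows of [18, Section 4.2] are covered by Corollary 3.3. In both cases, with $\eta=0$, the linear, quadratic and cubic models have the rates $T^{-1}$, $T^{-4/5}$ and $T^{-3/4}$. With disjoint windows, none of them can be estimated faster than $T^{-2/3}$.

### 4.3 A lacunary spectrum

Take $m=3$ and $\eta=0$. Let $\vartheta\asymp\langle\cdot\rangle^{-6}$ be even, with a compactly supported Fourier transform. Such a function is obtained by convolving $\langle\cdot\rangle^{-6}$ with a suitable nonnegative Schwartz function. Put
$$p(\omega)=\sum_{k\ge1}k^{-2}\big(\vartheta(\omega-7^k)+\vartheta(\omega+7^k)\big).$$
The inequality in (G) holds term by term. The covariance has compact support, so (D) holds.

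Since $\sum_{k,\pm}\langle j\mp7^k\rangle^{-1}$ is bounded, $p(j)\le C\max_{k,\pm}k^{-2}\langle j\mp7^k\rangle^{-5}$. Thus $\varpi(j)\ge\lambda$ implies that $j_i=\pm7^{k_i}+l_i$, with
$$\prod_ik_i^2\le x_l:=C\lambda^{-1}\prod_i\langle l_i\rangle^{-5}.$$
Fix $\Sigma j$, and fix $l$ with $x_l\ge1$. Expansions in base 7 with digits in $[-3,3]$ are unique. So there are boundedly many solutions, apart from those containing a cancelling pair $7^k-7^k$, and the latter number at most $Cx_l^{1/4}$. Summing over $l$ gives $D(\lambda)\le C\lambda^{-1/4}$ for $\lambda\le1$. The vectors $(7^k,-7^k)$ give the reverse bound. Hence $R_T\asymp T^{-4/5}$.

Without the constraint on $\Sigma j$, the same representation gives $D^\circ(\lambda)\asymp\lambda^{-1/2}\ln^2(1/\lambda)$. This process and the Ornstein–Uhlenbeck process therefore have the same rate with disjoint windows, and different rates, $T^{-4/5}$ and $T^{-3/4}$, with overlapping ones.

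### 4.4 A non-Gaussian process

Take $m=1$ and $\eta=0$, and let
$$Z_t=\sum_i\upsilon(t-\tau_i)\cos\big(\omega_i(t-\tau_i)+\alpha_i\big).$$
Here $\upsilon\ne0$ is smooth with compact support, $(\tau_i)$ is a Poisson process, the $\omega_i$ are standard Cauchy and the $\alpha_i$ are uniform on $[0,2\pi]$, all independent. The process is finitely dependent. Its spectral density is a multiple of the convolution of $|\hat\upsilon|^2$ with the Cauchy density, so $p\asymp\langle\omega\rangle^{-2}$. The Gaussian process with this covariance has $R_T\asymp1/T$.

Let $F$ be the family of Lemma 5.5 below, with $J=\{1,\dots,N\}$. For linear functionals, its bounds $|F|_\mu\ge cN$ and $|F|_{\mathcal H}\le CN^2$ use only the spectral density.

A pulse contributes to $\phi_j(X_t)$ two terms $e^{\pm\mathrm i\omega_it}\Phi_j^\pm(t)$, and integration by parts gives
$$|\Phi_j^\pm|+|(\Phi_j^\pm)'|\le Cp(j)^{-1/2}\langle j\mp\omega_i\rangle^{-1}.$$
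For a smooth real curve, the Cauchy–Schwarz inequality gives $\gamma(\Phi)^2\le2|\Phi(0)|^2+2\int_0^1|\Phi'|^2$. Also, $\gamma$ is a norm, and multiplication by a sine or a cosine does not increase it. Only a Poisson number of pulses contribute, so
$$E\gamma(F)^2\le C\sum_{j\le N}p(j)^{-1}E\langle j-\omega_1\rangle^{-2}\le CN.$$
The lower bound of Theorem 3.1 with $N\asymp T^{1/3}$ gives $R_T\ge cT^{-2/3}$. The covariance of the regressor therefore does not determine the rate.

## 5. Proofs

We first fix some notation and state five lemmas. Put $\xi_i=(X_{i+t})_{0\le t<1}$. Let $\Lambda_i=\Lambda(\xi_i)$ be square integrable with values in a Hilbert space. Applying (D) to each coordinate gives
$$E\Big\|\frac1T\sum_{i=0}^{T-1}(\Lambda_i-E\Lambda_i)\Big\|^2\le\frac\kappa TE\|\Lambda_0\|^2. \tag{3}$$
Let $L_i$ be linear maps that depend on $X$ and act on the errors in $[i,i+1)$. By (1), terms from nonadjacent blocks are conditionally orthogonal, so
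$$E\Big(\Big\|\sum_iL_i\varepsilon\Big\|^2\,\Big|\,X\Big)\le3\sum_iE(\|L_i\varepsilon\|^2|X). \tag{4}$$
If $L_i\varepsilon=\sum_t\varepsilon_tl_t$, the $i$th term of the last sum is at most $\gamma^*(l)^2$: take vectors $b_t$ whose Gram matrix is the conditional covariance. If $L_i$ is a bounded operator on $L^2[i,i+1]$, this term is at most $\|L_i\|^2$.

Let $\Gamma=E\,k_{X_0}\otimes k_{X_0}$. This operator on $\mathcal H$ has finite trace, and $\|f\|_\mu^2=\langle\Gamma f,f\rangle_{\mathcal H}$. Let $P_\lambda$ be its spectral projection for $(\lambda,\infty)$, with finite dimensional range $V_\lambda$. Then $f-P_\lambda f$ is orthogonal to $V_\lambda$ in $L^2(\mu)$, and
$$\|f-P_\lambda f\|_\mu^2\le\lambda\|f\|_{\mathcal H}^2,\qquad\lambda\|v\|_{\mathcal H}^2\le\|v\|_\mu^2\quad(v\in V_\lambda). \tag{5}$$

**Lemma 5.1.** *The function $\gamma$ is a norm, and $\gamma(\Phi)\le\sqrt N\sup|\Phi|$. If $I$ is finite, its dual norm is $\gamma^*$.*

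**Lemma 5.2.** *Let $F\in\mathcal H^N$ and fix the error process. Suppose that, for $r=\theta\cdot F$, the data are a fixed function of $(\Xi,\mathcal J\theta+g)$. Here the law of $\Xi$ does not depend on $\theta$, the map $\mathcal J=\mathcal J(\Xi):\mathbb R^N\to\ell^2$ is linear, and $g$ is a standard Gaussian sequence independent of $\Xi$. Then every estimator satisfies*
$$\sup_{r\in\mathcal F}E\|\hat r-r\|_\mu^2\ge\frac{|F|_\mu^2}{E\|\mathcal J\|_{HS}^2+\pi^2|F|_{\mathcal H}^2}.$$

**Lemma 5.3.** *Assume* (K.1) *and* (K.2), *let $\lambda>0$, and give $V_\lambda$ the norm $\|\cdot\|_\mu$. There are a finite dyadic set $I\subset[0,1)$, functions $l_t=l_t(\xi_0)\in V_\lambda$ for $t\in I$, and an operator $B:\mathcal H\to V_\lambda$ such that*
$$P_\lambda f=E\sum_{t\in I}f(X_t)l_t+Bf\quad(f\in\mathcal H),\qquad\frac{E\gamma^*(l)^2}T+\|B\|^2\le2M_T .$$

For the last two lemmas, assume (G). Write $Z_t=I_1(e^{\mathrm it\omega}\sqrt p)$, where the $I_n$ are multiple Wiener–Itô integrals in spectral form, extended to complex kernels by linearity. We use the following standard facts, see [15].

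- Integrals of different orders are orthogonal, and $I_n(g)$ depends only on the symmetrization of $g$. If $v$ is symmetric, $EI_n(v)\overline{I_n(g)}=n!\langle v,g\rangle$.
- A time shift by $t$ replaces $g$ by $U_tg=e^{\mathrm it\Sigma\omega}g$.
- The product of two multiple integrals is the sum of the integrals of all contractions of their kernels.
- The $L^4$ and $L^2$ norms are equivalent on polynomials of bounded degree.

Passing from ordinary to Wick products changes the kernels of $r$ by a triangular map with identity diagonal. Its other entries integrate pairs of variables against the covariance of $X_0$, which lies in $L^2([-1,0]^2)$. By the Cauchy–Schwarz inequality in those variables, the map is bounded for the norm in (G) (b), and hence so is its inverse. From now on $h_n$ denotes the Wick kernel, so that
$$r(X_0)=h_0+\sum_{n=1}^mI_n\big(\hat h_n\sqrt{p^{\otimes n}}\big),\qquad\|r\|_{\mathcal H}^2\asymp h_0^2+\sum_{n=1}^m\int|\hat h_n|^2\langle\omega\rangle^{2\eta}. \tag{6}$$

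Call a measurable family $(g_\omega)_{\omega\in\mathbb R}$ in $L^2(\mathbb R)$ *localized* if
$$|g_\omega(\nu)|\le C\langle\nu-\omega\rangle^{-1},\qquad\int|\langle v,g_\omega\rangle|^2d\omega\le C\|v\|^2\quad(v\in L^2(\mathbb R)). \tag{7}$$
For $\omega\in\mathbb R^n$, put $g_\omega=g_{\omega_1}\otimes\dots\otimes g_{\omega_n}$. Let $\Omega_n=\{\omega\in\mathbb R^n:\varpi(\omega)\ge\lambda\}$. By (G) (a), there is $c_0\in(0,1]$ such that the integer part $j$ of any $\omega\in\Omega_n$ satisfies $\varpi(j)\ge c_0\lambda$. Also $\sum_j\varpi(j)<\infty$. In particular,
$$1+\sum_n|\Omega_n|\le D^\circ(c_0\lambda)<\infty .$$
Regard $\mathfrak K=\mathbb R\oplus\bigoplus_{n=1}^mL^2(\Omega_n;\mathbb C)$ as a real Hilbert space, and set
$$\zeta(t)=\Big(1,\big(\overline{I_n(U_tg_\omega)}\big)_{n\le m,\,\omega\in\Omega_n}\Big)\in\mathfrak K,\qquad L_\lambda y=\int_0^1y(t)\zeta(t)\,dt .$$
Thus $L_\lambda$ is a random operator from $L^2[0,1]$ to $\mathfrak K$, with square integrable Hilbert–Schmidt norm. Write $y_r=(r(X_t))_{0\le t<1}$.

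**Lemma 5.4.** *For a localized family, $z\in\mathfrak K$, $r\in\mathcal H$ and nonrandom $y\in L^2[0,1]$,*
$$E\|L_\lambda^*z\|^2\le C\|z\|^2,\qquad E\|L_\lambda y\|^2\le CD(c_0\lambda)\|y\|^2,\qquad E\|L_\lambda y_r\|^2\le CD(c_0\lambda)\|r\|_\mu^2 .$$

Finally, fix a nonzero real $\chi\in C_c^\infty(-1,0)$. For $j\in\mathbb Z^n$, let $\phi_j$ be the Wick product of the $n$ linear functionals
$$x\mapsto p(j_i)^{-1/2}\int\chi(u)e^{-\mathrm ij_iu}x(u)\,du .$$

**Lemma 5.5.** *Let $n\le m$, and let $J$ be a set of $N$ vectors $j\in\mathbb Z^n$ with $\varpi(j)\ge\lambda$. Let $F$ list the real and imaginary parts of the $\phi_j$, $j\in J$. Then*
$$|F|_\mu\ge cN,\qquad|F|_{\mathcal H}\le CN\lambda^{-1/2}.$$
*Moreover $\Phi_j(t)=e^{-\mathrm it\Sigma j}\phi_j(X_t)$ has smooth paths, and $E|\Phi_j(t)|^2+E|\Phi_j'(t)|^2\le C$.*

**Proof of Lemma 5.1.** If $\Phi_i\Phi_i^\top\preceq S_i$ for $i=1,2$, then for $0<u<1$,
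$$(\Phi_1+\Phi_2)(\Phi_1+\Phi_2)^\top\preceq S_1/u+S_2/(1-u).$$
Optimizing over $u$ gives the triangle inequality. Clearly $\gamma\ge\sup|\Phi|$, and a multiple of the identity gives the upper bound.

Next, $\gamma(\Phi)\le1$ if and only if $\Phi(t)=Ab_t$, with $\|A\|_{HS}\le1$ and $\|b_t\|\le1$. Indeed, take $A=S^{1/2}$ in one direction and $S=AA^*$ in the other. Since $\sum_t\langle l_t,Ab_t\rangle=\langle A,\sum_tl_t\otimes b_t\rangle_{HS}$, the dual norm is $\gamma^*$. □

**Proof of Lemma 5.2.** This is a form of the van Trees inequality [12]. Rotating $F$ and deleting zero entries, we may assume that the $f_j$ are nonzero and orthogonal in $\mathcal H$. Then $|F|_{\mathcal H}=\sum_j\|f_j\|_{\mathcal H}$.

Put $a_j^{-2}=\|f_j\|_{\mathcal H}|F|_{\mathcal H}$. Give the $\theta_j$ independent priors with densities $a_j^{-1}\cos^2(\pi\theta_j/2a_j)$ on $[-a_j,a_j]$. Then $\theta\cdot F\in\mathcal F$, and the Fisher information of the prior has trace $\pi^2\sum_ja_j^{-2}=\pi^2|F|_{\mathcal H}^2$.

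Let $\mathsf s$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and $(\Xi,\mathcal J\theta+g)$. It is the score of the prior plus $\mathcal J^*g$, so $E|\mathsf s|^2$ is the stated denominator.

Write $A\theta=\theta\cdot F$. The polar decomposition gives a contraction $Q:L^2(\mu)\to\mathbb R^N$ with $\operatorname{tr}(QA)=|F|_\mu$. We may assume that the risk and the denominator are finite. The prior density vanishes on the boundary, so integration by parts in $\theta$ gives
$$E\langle Q(\hat r-A\theta),\mathsf s\rangle=\operatorname{tr}(QA).$$
The Cauchy–Schwarz inequality concludes the proof. □

**Proof of Lemma 5.3.** We may assume $V_\lambda\ne\{0\}$. Identify it with $\mathbb R^N$ through a basis $e_1,\dots,e_N$ that is orthonormal in $L^2(\mu)$. The linear form $\tau(F)=\sum_j\langle f_j,e_j\rangle_\mu$ on $\mathcal H^N$ satisfies $|\tau(F)|\le|F|_\mu$.

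For a dyadic grid $I\subset[0,1)$, let $\gamma_I(F)=\gamma((F(X_t))_{t\in I})$ and
$$\delta_I=\sup_{0\le t<1}\min_{s\in I}\|k_{X_t}-k_{X_s}\|_{\mathcal H}.$$
By (K.1), the set $\{k_{X_t}:0\le t<1\}$ is totally bounded, and its points with dyadic $t$ are dense in it. So $\delta_I\to0$ as the grid is refined, and $\delta_I\le2$. Choose $I$ with $2TN\,E\delta_I^2\le1$. Lemma 5.1 gives $\gamma(F)\le\gamma_I(F)+\sqrt N\delta_I|F|_{\mathcal H}$. By (2),
$$\tau(F)^2\le2M_T\big(T\,E\gamma_I(F)^2+|F|_{\mathcal H}^2\big).$$

Embed $\mathcal H^N$ by $F\mapsto((F(X_t))_{t\in I},F)$ in the $\ell^2$-sum of two spaces. The first consists of the square integrable functions of $\xi_0$ with values in $(\mathbb R^N)^I$, with norm $(TE\gamma^2)^{1/2}$. The second is $(\mathcal H^N,|\cdot|_{\mathcal H})$. Extend $\tau$ by the Hahn–Banach theorem. The dual of the nuclear norm is the operator norm, so by Lemma 5.1 there are $l$ and $B$ satisfying the stated bound and
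$$\tau(F)=E\sum_{t\in I}\langle l_t,F(X_t)\rangle+\sum_j(Bf_j)_j .$$
Taking $F$ with a single nonzero entry gives the stated identity, coordinate by coordinate. □

**Proof of Lemma 5.4.** The second inequality in (7) says that a certain operator is bounded. It therefore extends to tensor powers and to Hilbert valued $v$. By duality, $\|\int z_n(\omega)g_\omega d\omega\|\le C\|z_n\|$. Hence $E\langle z,\zeta(t)\rangle^2\le C\|z\|^2$, which gives the first bound.

Split the coordinates of $\omega\in\mathbb R^n$ into two groups $\omega'$ and $\omega''$, possibly empty. For all $\omega'$ and $x\in\mathbb R$,
$$\int1_{\Omega_n}(\omega',\omega'')\langle x-\Sigma\omega''\rangle^{-2}d\omega''\le CD(c_0\lambda). \tag{8}$$
To see this, decompose the integral into unit cubes with corners $j''$. The integer part of $\omega'$ is fixed, so at most $D(c_0\lambda)$ cubes contribute for each value of $\Sigma j''$. It remains to sum over these values.

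We shall use repeatedly that $\langle\cdot\rangle^{-2}*\langle\cdot\rangle^{-2}\le C\langle\cdot\rangle^{-2}$. For nonrandom $y$, this and (7) give
$$E\Big|\int_0^1y(t)I_n(U_tg_\omega)dt\Big|^2\le n!\int|\hat y(\Sigma\nu)|^2|g_\omega(\nu)|^2d\nu\le C\int|\hat y(x)|^2\langle x-\Sigma\omega\rangle^{-2}dx .$$
Integrating over $\Omega_n$ and using (8) proves the second bound.

For the third bound, the constant coordinate of $\zeta$ contributes at most $\|r\|_\mu^2$. For the others, it suffices to treat one chaos component $I_l(U_tv)$ of $r(X_t)$, with $v$ symmetric. The product $I_l(U_tv)\overline{I_n(U_tg_\omega)}$ is a sum of boundedly many multiple integrals with kernels
$$e^{\mathrm it(\Sigma\nu'+\Sigma\nu'')}\,v_{\omega'}(\nu')\,\overline{g_{\omega''}(-\nu'')}.$$
Here $\omega'$ lists the contracted coordinates, and $v_{\omega'}$ is the partial inner product of $v$ with $g_{\omega'}$.

Integration over $t\in[0,1]$ replaces the exponential by a factor bounded by $C\langle\Sigma\nu'+\Sigma\nu''\rangle^{-1}$. After integrating out $\nu''$, the second moment of the resulting multiple integral is at most
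$$C\int|v_{\omega'}(\nu')|^2\langle\Sigma\nu'-\Sigma\omega''\rangle^{-2}d\nu'.$$
Integrate this over $\Omega_n$, first in $\omega''$ using (8), then in $\omega'$ using (7). The result is at most $CD(c_0\lambda)\|v\|^2$. □

**Proof of Lemma 5.5.** We have $\phi_j(X_0)=I_n(v_{j_1}\otimes\dots\otimes v_{j_n})$, where
$$v_l(\nu)=\hat\chi(\nu-l)\sqrt{p(\nu)/p(l)}.$$
By (G) (a), $\|v_l\|\ge c$, and $v_l(\nu)$ decays faster than any power of $|\nu-l|$, uniformly in $l$. Schur's test then shows that the Gram matrix $G$ of $F$ in $L^2(\mu)$ has norm at most $C$.

The moment $E|\phi_j(X_0)|^2$ is the permanent of the Gram matrix of $v_{j_1},\dots,v_{j_n}$. The permanent of a positive semidefinite Hermitian matrix is at least the product of its diagonal entries [19]. Thus $\operatorname{tr}G\ge cN$, and
$$|F|_\mu\ge\operatorname{tr}G/\|G\|^{1/2}\ge cN.$$

By (6), the real and imaginary parts of $\phi_j$ have squared norm at most $C/\varpi(j)\le C/\lambda$ in $\mathcal H$. The bound on $|F|_{\mathcal H}$ follows from the triangle inequality.

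Finally, $\phi_j(X_t)$ is a polynomial in smooth convolutions of $Z$. Differentiating $\Phi_j$ multiplies its kernel by $\mathrm i\Sigma(\nu-j)$, which leaves the norm bounded. □

**Proof of Theorem 3.1.** For the upper bound, take $l$ and $B$ from Lemma 5.3 and put
$$\hat r=\frac1T\sum_{i=0}^{T-1}\sum_{t\in I}Y_{i+t}\,l_t(\xi_i).$$
Its mean is $P_\lambda r-Br$, so by (5) its squared bias is at most $\lambda+\|B\|^2$. By (K.2), $|r|\le1$, and hence $\|\sum_tr(X_t)l_t\|_\mu\le\gamma^*(l)$. The contributions of $r$ and of $\varepsilon$ are uncorrelated. So (3) and (4) bound the variance by $(\kappa+3)E\gamma^*(l)^2/T$. Therefore $R_T\le\lambda+2(\kappa+3)M_T$, and we let $\lambda\to0$.

For the lower bound, fix $F$ with $E\gamma(F)^2<\infty$, and fix $\delta>0$. Let $U$ be uniform on $[0,1)$ and independent of $X$. Consider the blocks
$$[t_i,t_i+1),\qquad t_i=i-U,\quad i\in\mathbb Z. \tag{9}$$
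Those with $0\le i\le T$ cover $[0,T]$.

Fix a countable dense list of positive definite matrices. Let $S_i$ be the first one that dominates $F(X_t)F(X_t)^\top$ throughout block $i$ and has trace within $\delta$ of the minimum. With independent standard Gaussian vectors $g_i$, set
$$\varepsilon_t=F(X_t)\cdot S_i^{-1/2}g_i\qquad\text{on block }i.$$
The uniform shift makes $(X,\varepsilon)$ stationary. Condition (1) holds because $F(X_t)^\top S_i^{-1}F(X_t)\le1$. For $r=\theta\cdot F$, we have on block $i$
$$Y_t=F(X_t)\cdot S_i^{-1/2}\big(S_i^{1/2}\theta+g_i\big).$$
So Lemma 5.2 applies with $\Xi=(X,U)$ and $E\|\mathcal J\|_{HS}^2\le(T+1)(E\gamma(F)^2+\delta)$. Let $\delta\to0$, use $T+1\le\pi^2T$, and take the supremum over $F$. □

**Proof of Corollary 3.1.** By (2), $TM_T$ increases to $d^*$. □

**Proof of Theorem 3.2.** Let $\mathcal G$ be the event that, for all $f\in\mathcal H$,
$$\tfrac12\big(\|f\|_\mu^2+\lambda\|f\|_{\mathcal H}^2\big)\le\|f\|_*^2\le\tfrac32\big(\|f\|_\mu^2+\lambda\|f\|_{\mathcal H}^2\big).$$
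We use the following inequality from [14]. Let $A_i$ be independent copies of a centered symmetric matrix $A$, with $\|A\|\le b$, $\|EA^2\|\le v$ and $\operatorname{tr}EA^2\le vd$. Then
$$P\Big(\Big\|\frac1n\sum_{i=1}^nA_i\Big\|>\sqrt{\frac{2vx}n}+\frac{bx}{3n}\Big)\le\frac{2dx}{e^x-x-1}.$$
It extends to operators by finite dimensional compression.

Apply it to $A=\varphi\otimes\varphi-E\varphi\otimes\varphi$, where $\varphi=(\Gamma+\lambda)^{-1/2}k_{X_0}$, with $b=v=d=1/\lambda$ and $x=3\ln T$. If the $X_{iq}$ were independent, this would give $P(\mathcal G^c)\le1/T$. Their joint law is within $n\beta(q)\le1/T$ of the product law in total variation. Hence $P(\mathcal G^c)\le2/T$.

The weights $\hat w$ depend only on $X$. By (4), $E(\|\sum_tY_t\hat w_t-r\|_*^2|X)\le\mathcal C(\hat w)$. Truncation does not increase the error in $L^2(\mu)$ and bounds it by 2. Thus
$$E\|\hat r_T-r\|_\mu^2\le2E(1_{\mathcal G}\inf\mathcal C)+10/T .$$

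We bound the infimum with the weights $w_{i+t}=l_t(\xi_i)/T$ of Lemma 5.3. Put
$$\Lambda_i=\sum_{t\in I}l_t(\xi_i)\otimes k_{X_{i+t}},\qquad\Delta=\frac1T\sum_{i=0}^{T-1}(\Lambda_i-E\Lambda_i),$$
viewed as operators from $\mathcal H$ to $(V_\lambda,\|\cdot\|_\mu)$. Then
$$f-\sum_tf(X_t)w_t=(f-P_\lambda f)+Bf-\Delta f .$$
Since $\|k_x\|_{\mathcal H}\le1$, the definition of $\gamma^*$ gives $\|\Lambda_0\|_{HS}\le\gamma^*(l)$. By (3), $E\|\Delta\|_{HS}^2\le\kappa E\gamma^*(l)^2/T$.

On $\mathcal G$, (5) gives $\|f-P_\lambda f\|_*^2\le3\lambda$ for $f\in\mathcal F$, and $\|v\|_*^2\le3\|v\|_\mu^2$ for $v\in V_\lambda$. Consequently
$$E(1_{\mathcal G}\,\mathcal C(w))\le9\lambda+9\|B\|^2+9(\kappa+1)\frac{E\gamma^*(l)^2}T\le9\lambda+18(\kappa+1)M_T .$$
Since $\lambda\le60q\ln(T)/T$, the theorem follows. □

**Proof of Theorem 3.3.** *Upper bounds.* Let $\psi$ be a real even Schwartz function with $\hat\psi=1$ on $[-1,1]$. Then $\hat h*\psi^{\otimes n}=\hat h$ whenever $h$ is supported in $[-1,0]^n$. Put
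$$g_\omega^\pm(\nu)=\psi(\nu-\omega)\big(p(\nu)/p(\omega)\big)^{\pm1/2}.$$
Both families are localized, by (G) (a) and Young's inequality.

Fix $\lambda>0$, build $\zeta$ from $g^-$, and set $Ar=E[r(X_0)\zeta(0)]=EL_\lambda y_r$. By (6), the coordinates of $Ar$ are $h_0$ and the restrictions of $n!\,\hat h_n\sqrt{p^{\otimes n}}$ to $\Omega_n$. Outside $\Omega_n$ we have $p^{\otimes n}<\lambda\langle\omega\rangle^{2\eta}$. Hence
$$\|r\|_\mu^2\le C\big(\|Ar\|^2+\lambda\|r\|_{\mathcal H}^2\big)\qquad(r\in\mathcal H). \tag{10}$$

Errors that depend on $X$ can align with the largest singular directions of $L_\lambda$. We remove these directions by a spectral truncation, an idea used for noncommutative Khintchine inequalities in [13]. Let $\Pi$ be the spectral projection of $L_\lambda^*L_\lambda$ for $[0,K]$. Then
$$\|L_\lambda\Pi\|^2\le K,\qquad\|(1-\Pi)y\|^2\le\|L_\lambda y\|^2/K .$$
Put $A'r=EL_\lambda\Pi y_r$. By Lemma 5.4, for $z\in\mathfrak K$,
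$$|\langle z,Ar-A'r\rangle|=|E\langle L_\lambda^*z,(1-\Pi)y_r\rangle|\le C\sqrt{D(c_0\lambda)/K}\,\|z\|\,\|r\|_\mu .$$
Take $K=C'D(c_0\lambda)$ with $C'$ large enough. The difference can then be absorbed in the left side of (10), so (10) holds for $A'$ with a larger constant.

Let $L(\xi_0)=E(L_\lambda\Pi|\xi_0)$. Then $\|L\|^2\le K$. Also $ELy_r=A'r$, because $y_r$ is a function of $\xi_0$. By (3) and (4), the statistic
$$\hat z=\frac1T\sum_{i=0}^{T-1}L(\xi_i)(Y_{i+t})_{0\le t<1}$$
satisfies $E\|\hat z-A'r\|^2\le(\kappa\|r\|_\mu^2+3)K/T$.

From a countable dense subset of $\mathcal F$, choose $\hat r$ minimizing $\|A'\hat r-\hat z\|$ within $\sqrt\lambda$. For $r\in\mathcal F$, we get $\|A'(\hat r-r)\|\le2\|\hat z-A'r\|+\sqrt\lambda$. Applying (10) for $A'$ to $\hat r-r$ gives
$$R_T\le C\big(\lambda+D(c_0\lambda)/T\big).$$

For disjoint windows, use $A$ and $\hat z=T^{-1}\sum_iY_iE(\zeta(i)|X_i)$. The equivalence of the $L^4$ and $L^2$ norms gives $E[(1+r(X_0)^2)\|\zeta(0)\|^2]\le CD^\circ(c_0\lambda)$. The same argument yields $R_T^\circ\le C(\lambda+D^\circ(c_0\lambda)/T)$. Replacing $\lambda$ by $\lambda/c_0$ proves both upper bounds.

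*Lower bounds.* Take $J$ and $F$ as in Lemma 5.5, with $\Sigma j=\nu$ for all $j\in J$. Write $\theta\cdot F=\operatorname{Re}\sum_jz_j\phi_j$, identifying $\theta\in\mathbb R^{2N}$ with $z\in\mathbb C^N$. On the blocks (9), define
$$\varepsilon_{t_i+u}=2^{-1/2}\operatorname{Re}\big[e^{\mathrm i\nu u}(g_i+W_i(u))\big],\qquad0\le u<1.$$
The real and imaginary parts of the $g_i$ are standard normal variables, and those of the $W_i$ are standard Brownian motions. All are independent of each other and of $(X,U)$. These errors are admissible and independent of $X$.

Given $(X,U)$, the responses on block $i$ are a function of the process
$$\sqrt2\sum_jz_je^{-\mathrm i\nu u}\phi_j(X_{t_i+u})+g_i+W_i(u),\qquad0\le u<1.$$
Observing this process amounts to observing the initial value of the first term in standard Gaussian noise, and its derivative in white noise. So Lemma 5.2 applies, and Lemma 5.5 gives $E\|\mathcal J\|_{HS}^2\le CTN$. Hence
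$$R_T\ge\frac{cN^2}{TN+N^2/\lambda}\ge c'\min(N/T,\lambda).$$

The choice $F=(1)$, with errors equal to an independent standard normal variable on each block, gives $R_T\ge c/T$. Taking the best degree and the best $\nu$, we obtain $R_T\ge cx$, where
$$x=\sup_{\lambda>0}\min(D(\lambda)/T,\lambda).$$
By the definition of $x$, $D(2x)/T\le x$. So the infimum in the theorem is at most $3x$.

For $R_T^\circ$, drop the constraint on $\Sigma j$ and use the blockwise constant errors. They are independent standard normal variables at integer times. Thus $E\|\mathcal J\|_{HS}^2=T\sum_jE|\phi_j(X_0)|^2\le CTN$, and the rest is unchanged. □

**Proof of Corollary 3.2.** For $b>0$, the set $\{x\in\mathbb R_+^d:|x|_\infty^b\prod_ix_i^s\le1\}$ has finite volume. Indeed, its part with $2^l\le|x|_\infty<2^{l+1}$ has volume at most $C2^{-lb/s}(1+l)^{d-1}$. By homogeneity and comparison with unit cubes,
$$\#\Big\{j\in\mathbb Z^d:\ \max_i\langle j_i\rangle^b\prod_i\langle j_i\rangle^s\le y\Big\}\le Cy^{d/(b+ds)}. \tag{11}$$

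When $\Sigma j$ is fixed, a coordinate of largest modulus is determined by the others. If $\varpi(j)\ge\lambda$, these others belong to the set in (11), with $d=n-1$, $b=\eta+s$ and $y=C\lambda^{-1/2}$. The ratio $(n-1)/(\eta+ns)$ increases with $n$. Hence $D(\lambda)\le C\lambda^{-(m-1)/2a}$ for $\lambda\le1$. The vectors of $\mathbb Z^m$ with zero sum and $|j|\le c\lambda^{-1/2a}$ give the reverse bound.

If $\eta>0$, then (11) with $d=n$ and $b=\eta$ gives in the same way $D^\circ(\lambda)\asymp\lambda^{-m/2a}$. If $\eta=0$, the usual count of integer points with bounded product gives $D^\circ(\lambda)\asymp\lambda^{-1/2s}\ln^{m-1}(1/\lambda)$ as $\lambda\to0$. It remains to optimize over $\lambda$ in Theorem 3.3. □

**Proof of Corollary 3.3.** Condition (D) holds since $\rho(1)=0$. Define $\varpi$, $D$ and $D^\circ$ with $p=\langle\cdot\rangle^{-2}$, and take the multiple integrals with respect to $dW$. Lemma 5.4 uses only (7) and (8), so it is unchanged. We check (10) and Lemma 5.5.

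The passage to Wick kernels is as before. In the time domain, the $n$th chaos kernel of $r(X_0)$ is $v\mapsto\int_{u\ge v}h_n(u)du$ on $[-1,0]^n$. Integration maps $L^2[-1,0]$ boundedly into $H^1[-1,0]$. By tensorization, the coefficients $c_j$ of this kernel in the basis $\prod_i\cos(\pi j_iv_i)$ satisfy
$$\sum_j|c_j|^2\prod_i\langle j_i\rangle^2\le C\|h_n\|_{L^2}^2 .$$

Let $g_\omega$ be the spectral kernel of $\int_{-1}^0e^{-\mathrm i\pi\lfloor\omega/\pi\rfloor v}dW_v$. The first bound in (7) is immediate. The second follows from the orthogonality of the functions $e^{\mathrm i\pi jv}$ on $[-1,1]$. For this family, $\|Ar\|^2$ controls the sum of the $|c_j|^2$ with $\prod_i\langle j_i\rangle^{-2}\ge C\lambda$. The last display controls the remaining terms, which proves (10).

In Lemma 5.5, use the linear functionals
$$\int\chi(v)e^{-\mathrm ilv}dW_v=-\int\big(\chi(u)e^{-\mathrm ilu}\big)'X_0(u)\,du .$$
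Their norms in $\mathcal H$ are at most $C\langle l\rangle$, and their spectral kernels are a fixed multiple of $\hat\chi(\cdot-l)$. These are the only properties used in that lemma. The proof of Theorem 3.3 and the counts of Corollary 3.2 now apply with $s=1$ and $\eta=0$. □

**Proof of Theorem 3.4.** Put $\varphi_t=(\Gamma+\lambda)^{-1/2}k_{X_t}$, and build the operators of Lemma 5.4 from $g^+$. By (6) and the choice of $\psi$, each $f\in\mathcal H$ satisfies
$$f(X_t)=h_0+\sum_{n=1}^m\int\hat h_n(\omega)\sqrt{p^{\otimes n}(\omega)}\,I_n(U_tg_\omega^+)\,d\omega .$$
Integrate against $y(t)$ and apply the Cauchy–Schwarz inequality with the weight $p^{\otimes n}+\lambda\langle\omega\rangle^{2\eta}$. Then take the supremum over a countable dense set of $f$ with $\|f\|_\mu^2+\lambda\|f\|_{\mathcal H}^2\le1$. Since $\varpi/(\varpi+\lambda)\le\sum_{i\ge0}2^{1-i}1_{\{\varpi\ge2^{-i}\lambda\}}$, we get, almost surely and for all $y$,
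$$\Big\|\int_0^1y(t)\varphi_t\,dt\Big\|_{\mathcal H}^2\le C\sum_{i\ge0}2^{-i}\|L_{2^{-i}\lambda}\,y\|^2 .$$

Since $(m-1)/2a<1$, we have $\sum_i2^{-i}D(c_02^{-i}\lambda)\le C\lambda^{-(m-1)/2a}=C\lambda T$. Apply Lemma 5.4, conditionally on $\varepsilon$ for the second bound below. This gives
$$E\Big\|\int_0^1f(X_t)\varphi_t\,dt\Big\|_{\mathcal H}^2\le C\lambda T\|f\|_\mu^2,\qquad E\Big\|\int_0^1\varepsilon_t\varphi_t\,dt\Big\|_{\mathcal H}^2\le C\lambda T. \tag{12}$$

Let $\Delta=T^{-1}\int_0^T\varphi_t\otimes\varphi_t\,dt-E\varphi_0\otimes\varphi_0$. Sum the first bound in (12) over $f=(\Gamma+\lambda)^{-1/2}e$, where $e$ runs through an orthonormal basis of $\mathcal H$. By (3),
$$E\|\Delta\|_{HS}^2\le C\lambda\operatorname{tr}\big(\Gamma(\Gamma+\lambda)^{-1}\big).$$
This tends to zero by dominated convergence, since $\operatorname{tr}\Gamma<\infty$.

The normal equations read
$$(1+\Delta)(\Gamma+\lambda)^{1/2}(\tilde r_T-r)=\frac1T\int_0^T\varepsilon_t\varphi_t\,dt-\lambda(\Gamma+\lambda)^{-1/2}r .$$
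On the event $\|\Delta\|\le1/2$, whose probability tends to one, they give
$$\|\tilde r_T-r\|_\mu\le2\Big\|\frac1T\int_0^T\varepsilon_t\varphi_t\,dt\Big\|_{\mathcal H}+2\sqrt\lambda .$$
By (4) and (12), the right side has second moment at most $C\lambda$. □

## 6. Summary

We determined the minimax integrated risk of continuous time regression over the unit ball of a bounded kernel, for regressors with summable $\rho$-mixing and regular paths. Under absolute regularity, an estimator that uses only the kernel and a mixing time attains it up to an additive term $q\ln(T)/T$. For polynomial regression on Gaussian sliding windows, the risk is given by a count of frequency vectors with a common sum, and overlapping removes one dimension when the spectrum follows a power law. The results concern Hilbert balls and errors satisfying (1). They do not cover general Hölder balls, or responses that are future values of the regressor itself.

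## References

[1] Bosq D., *Nonparametric Statistics for Stochastic Processes*, Lecture Notes in Statistics, 110, Springer, New York, 1998.

[2] Brillinger D. R., *The identification of polynomial systems by means of higher order spectra*, J. Sound Vibration **12** (1970), 301–313.

[3] Cai T. T., Yuan M., *Minimax and adaptive prediction for functional linear regression*, J. Amer. Statist. Assoc. **107** (2012), 1201–1216.

[4] Caponnetto A., De Vito E., *Optimal rates for the regularized least-squares algorithm*, Found. Comput. Math. **7** (2007), 331–368.

[5] Castellana J. V., Leadbetter M. R., *On smoothed probability density estimation for stationary processes*, Stochastic Process. Appl. **21** (1986), 179–193.

[6] Chaouch M., Laïb N., *Generalized regression operator estimation for continuous time functional data processes with missing at random response*, arXiv:2106.09769.

[7] Djehiche B., Mazhar O., Rojas C. R., *Finite impulse response models: a non-asymptotic analysis of the least squares estimator*, arXiv:1911.12794.

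[8] Donoho D. L., *Statistical estimation and optimal recovery*, Ann. Statist. **22** (1994), 238–270.

[9] Drobac N., Brégère M., de Vilmarest J., Wintenberger O., *Sliding-window signatures as features for time series forecasting*, arXiv:2510.12337.

[10] Edmonds A., Nikolov A., Ullman J., *The power of factorization mechanisms in local and central differential privacy*, Proc. 52nd ACM Symposium on Theory of Computing, 2020, 425–438.

[11] Ferraty F., Vieu P., *Nonparametric Functional Data Analysis*, Springer, New York, 2006.

[12] Gill R. D., Levit B. Y., *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli **1** (1995), 59–79.

[13] Haagerup U., Musat M., *On the best constants in noncommutative Khintchine-type inequalities*, J. Funct. Anal. **250** (2007), 588–624.

[14] Hsu D., Kakade S. M., Zhang T., *Tail inequalities for sums of random matrices that depend on the intrinsic dimension*, Electron. Commun. Probab. **17** (2012), no. 14.

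[15] Janson S., *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, 1997.

[16] Juditsky A., Nemirovski A., *Near-optimality of linear recovery from indirect observations*, Math. Stat. Learn. **1** (2018), 171–225.

[17] Lee Y. W., Schetzen M., *Measurement of the Wiener kernels of a non-linear system by cross-correlation*, Internat. J. Control **2** (1965), 237–254.

[18] Maillot B., Chesneau C., *Generalized regression estimation for continuous time processes with values in functional spaces*, Comment. Math. Univ. Carolin. **62** (2021), no. 4, 461–481.

[19] Marcus M., *The permanent analogue of the Hadamard determinant theorem*, Bull. Amer. Math. Soc. **69** (1963), 494–496.

[20] Mas A., *Representation of small ball probabilities in Hilbert space and lower bound in regression for functional data*, arXiv:0901.0264.

[21] Meister A., *Optimal classification and nonparametric regression for functional data*, Bernoulli **22** (2016), 1729–1744.

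[22] Pathak R., Wainwright M. J., Xiao L., *Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints*, Ann. Statist. **52** (2024), no. 6.

[23] Yao F., Müller H.-G., *Functional quadratic regression*, Biometrika **97** (2010), 49–64.

[24] Yu Y., Zou S., Pulkkinen T., Chen Y., *Stable multivariate functional time series prediction for major geomagnetic indices*, arXiv:2606.14417.

[25] Ziemann I., Tu S., Pappas G. J., Matni N., *The noise level in linear regression with dependent data*, arXiv:2305.11165.
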